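\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\beginofnote{\indent {\it Note: }}
\def\beginofproof{\indent {\it Proof: }}
\def\endofproof{\hfill\rule{6pt}{6pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\C}{{\cal C}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bW}{{\bf W}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{Bounded Independence Fools Monotone Circuits up to a Shift in
Bias, with Results on Dead-End Sets and Stopping Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whichever parity-check matrix represents a code, the success of
iterative erasure decoding is decided by a monotone circuit. In this
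paper, we bound what any such circuit can achieve. We prove that, for
fixed $0<p<q<1$, the probability that a monotone circuit of size $M$
and arbitrary depth accepts $t$-wise independent bits of bias $p$
exceeds the probability that it accepts $t$-wise independent bits of
bias $q$ by at most $O(M)e^{-\Omega(t)}$. We derive three consequences
for binary linear codes of length $n$. If the dual code is
asymptotically good, then recognizing the correctable erasure sets
requires monotone circuits of size $2^{\Omega(n)}$. If either the code
or its dual is asymptotically good, then so does deciding which erased
bits can be retrieved. For a random code of fixed rate, the best erasure
threshold of subexponential monotone circuits that reject all
uncorrectable sets is exactly the Gilbert-Varshamov relative distance.
\end{abstract}

\section{Introduction} \label{intro}

\IEEEPARstart{O}{n} the binary erasure channel, an iterative decoder
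halts at the largest stopping set inside the erasure set \cite{DPTRU}.
Redundant parity checks remove stopping sets, and so buy performance
with complexity \cite{SV,HT}. Weber and Abdel-Ghaffar \cite{WA}
distinguished two ways in which a parity-check matrix can be optimal. It
may retrieve the codeword whenever this is possible, which means that
its dead-end set enumerator is optimal. Or it may retrieve every bit
that can be retrieved, which means that its stopping set enumerator is
optimal. They asked how small such a matrix can be. Further upper bounds
on the number of rows are given in \cite{HS}, and rows of bounded weight
are studied in \cite{Zhu}.

Behind this question is a wider one: what does optimal performance cost
when decoding proceeds by propagating known symbols? Adding rows is only
one option. A designer may also add state symbols, use stronger check
nodes, or use rules that count erasures. In all these cases, success is
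computed from the pattern of received positions by AND and OR gates. In
this paper, we therefore take the size of a monotone circuit as the
measure of complexity.

Our main result, Theorem~\ref{main}, is about monotone circuits in
general. Up to an arbitrarily small fixed change in the bias of the
input bits, a monotone circuit of size $M$ cannot distinguish
$O(\log M)$-wise independence from full independence. The bound involves
neither the depth nor the number of inputs, and its order is best
possible. Since the bits of a random codeword have bounded independence,
exponential lower bounds for erasure decoding follow. They hold for the
dead-end set problem of every binary linear code with an asymptotically
good dual (Theorem~\ref{block}), and for the stopping set problem of
every binary linear code which is asymptotically good or has such a dual
(Theorem~\ref{bit}). For random codes, we find the exact erasure
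probability at which exponential size becomes necessary
(Theorem~\ref{gv}).

Section~\ref{definition} describes the model and reviews the closest
earlier work. Section~\ref{sec bi} proves the main theorem.
Sections~\ref{sec ds} and \ref{sec ss} apply it to dead-end sets and to
stopping sets, and Section~\ref{Conc} concludes the paper.

\section{Definitions and Preliminaries} \label{definition}

Let $\C$ be a binary linear $[n,k,d]$ code, whose dual $\C^\perp$ has
distance $d^\perp$. We call $\C$ {\em $\delta$-good} if $k\ge\delta n$
and $d\ge\delta n$. An erasure set $\cal E$ is described by the vector
$\bx\in\{0,1\}^n$ with $x_j=0$ for $j\in{\cal E}$ and $x_j=1$ otherwise.
Following \cite{WA}, $\cal E$ is {\em incorrigible} if it contains the
support of a non-zero codeword. We put $f_\C(\bx)=0$ in that case, and
$f_\C(\bx)=1$ otherwise. Similarly, we put $f_{\C,i}(\bx)=0$ if some
codeword with $c_i=1$ has its support in ${\cal E}\cup\{i\}$, and
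$f_{\C,i}(\bx)=1$ otherwise. Thus, $f_{\C,i}$ tells whether bit $i$ is
determined by the other received bits.

A {\em monotone circuit} is built from inputs and constants by two-input
AND and OR gates. Its size is the number of gates, and $M\ge1$ always
denotes an upper bound on the size. Exchanging AND with OR, and $0$ with
$1$, turns a circuit for $g(\bx)$ into one for the dual function
$1-g(\one-\bx)$. A circuit $g$ is {\em sound} for $\C$ if $g\le f_\C$.

Let ${\bf H}=(h_{i,j})$ be a parity-check matrix with $r$ rows. A
{\em stopping set} is a set of positions on which no row has weight one,
and a {\em dead-end set} is a set containing a non-empty stopping set.
One round of iterative decoding replaces each $x_j$ by
\begin{equation} \label{round}
x_j\ \vee\bigvee_{i:\,h_{i,j}=1}\ \ \bigwedge_{l\ne j:\,h_{i,l}=1}x_l .
\end{equation}
Taking the AND of all positions after $n$ rounds gives a sound circuit
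of size $O(rn^3)$, which rejects exactly the dead-end sets. It computes
$f_\C$ if the dead-end set enumerator $D(x)$ equals the incorrigible set
enumerator $I(x)$. If the stopping set enumerator $S(x)$ equals the
enumerator $S^\star(x)$ of the matrix of all dual codewords, then the
same rounds, started with $x_i=0$, compute $f_{\C,i}$ in position $i$.
Untransmitted state symbols are handled by extra columns with initial
value $0$.

\begin{example} \label{Ex1}
The circuit that accepts when fewer than $d$ positions are erased is
sound, and has size $O(n^2)$ by sorting the inputs. Suppose that $d$ and
$d^\perp$ are at least $\delta n$, and fix an erasure probability
$0<\epsilon<\delta$. This circuit then accepts with probability tending
to one. In contrast, any given dual codeword checks exactly one erasure
with exponentially small probability, so a parity-check matrix needs
exponentially many rows to do as well. Hence, lower bounds on the number
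of rows do not imply lower bounds on circuit size.
\end{example}

Let $\mu_q$ be the distribution of $n$ independent bits, each equal to
one with probability $q$, which we call the bias. A distribution $\nu$
on $\{0,1\}^n$ is {\em $(t,q)$-independent} if every set of at most $t$
coordinates is distributed as under $\mu_q$. Equivalently, real
polynomials of degree at most $t$ have the same mean under $\nu$ and
$\mu_q$. The uniform distribution on $\C$ is $(d^\perp-1,1/2)$-independent.

Bazzi \cite{Baz} and Braverman \cite{Bra} showed that polylogarithmic
independence fools circuits of polynomial size and constant depth, with
an exponent that grows with the depth. The work closest to ours is that
of Cavalar, Fabris, Mukhopadhyay, Srinivasan, and Yehudayoff
\cite{CFMSY}. They combined Bazzi's theorem with sunflower lemmas to
prove a monotone lower bound of $2^{n^{1/3-o(1)}}$ for $f_\C$, for
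suitable codes. The use of random codewords as rejected inputs is taken
from their paper. Derandomized sunflower lemmas appear in
\cite{She,CFMSY2}, and Sheshadri \cite{She} obtains $2^{\Omega(\sqrt n)}$
for a test of linear span. To our knowledge, this is the largest
published bound for monotone circuits computing an explicit function of
$n$ bits; see also \cite{CKR}. A bound of $2^{\Omega(n)}$ is known for
monotone formulas \cite{PR}, and is recorded as open for circuits in
\cite{CGRSS}.

\section{Bounded Independence Results} \label{sec bi}

A {\em $\lambda$-thinning} of a binary vector keeps each of its ones
independently with probability $\lambda$. Products of binary vectors are
taken componentwise, and $\|f\|_m=(\E|f|^m)^{1/m}$.

The plan is as follows. Let $X$ be a set of inputs accepted by a gate.
The probability that a thinning of $\by$ lies in $X$ vanishes whenever
the gate rejects $\by$. Under $\mu_q$, this probability is close to a
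polynomial of low degree. We show by induction that the polynomial is
still very small on the rejected inputs under $\nu$. Each gate may lose
a constant factor, and we recover it by discarding a few inputs, as in
Razborov's approximation method \cite{Raz}.

We start with three lemmas on product distributions. The first one uses
analytic continuation, in the spirit of \cite{MN} and \cite{Bar}. A
function has {\em degree at most $T$} if it is a sum of functions that
each depend on at most $T$ coordinates.

\begin{lemma} \label{approx}
Let $(\xi,\zeta)$ be a pair of random variables with finite ranges.
Suppose that, given some value $\zeta_0$ of $\zeta$, every value of
$\xi$ has positive probability. Let $m\ge2$ be even. Then there are
$K_0,c_0>0$ with the following property. For all $n$ and $T$, and
independent copies $(\xi_i,\zeta_i)$, $1\le i\le n$, there is a linear
map $\Lambda$ from real functions of $\xi_1,\ldots,\xi_n$ to real
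functions of $\zeta_1,\ldots,\zeta_n$ of degree at most $T$ such that
\[
\big\|\E[F\mid\zeta_1,\ldots,\zeta_n]-\Lambda F\big\|_m
\le K_0e^{-c_0T}\|F\|_m .
\]
\end{lemma}

\beginofproof
All constants in this proof depend only on $m$ and the law of
$(\xi,\zeta)$. For a complex function $f$ of $\xi$ and a complex number
$z$, put $A_zf=\E f+zg$, where $g=\E[f\mid\zeta]-\E f$. We claim that
$\|A_zf\|_m\le\|f\|_m$ for all $f$ and all $z$ near the segment $[0,1]$.

Let $\|f\|_m=1$ and $v=\E|f-\E f|^2\le1$. By the assumption on
$\zeta_0$, we have $\E[|f|^2\mid\zeta_0]\ge c_1$ and
${\rm Var}(f\mid\zeta_0)\ge c_1v$ for some $c_1>0$. Jensen's inequality
gives
\[
\E[|f|^m\mid\zeta_0]-|\E[f\mid\zeta_0]|^m\ge
\E[|f|^2\mid\zeta_0]^{m/2-1}\,{\rm Var}(f\mid\zeta_0),
\]
and the left side is nonnegative for the other values of $\zeta$. Hence,
$\|A_1f\|_m^m\le1-c_2v$ with $c_2>0$. For $s\in[0,1]$, the function
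$A_sf$ is a convex combination of $A_1f$ and its mean, so
$\|A_sf\|_m^m\le1-c_2v$ as well.

Now $\|A_zf\|_m^m$ is a polynomial in $z$ and $\bar z$. Its terms of
degree one vanish since $\E g=0$. Its higher coefficients are $O(v)$
since $\max|g|=O(\sqrt v)$. On $|z|\le2$, it therefore has Lipschitz
constant at most $K_1v$ for some $K_1$. This proves the claim on the
bounded convex open set $\Omega$ of points at distance less than
$\min\{1,c_2/K_1\}$ from $[0,1]$.

Applying the claim to one coordinate at a time gives
$\|A_z^{\otimes n}F\|_m\le\|F\|_m$ for $z\in\Omega$. We have
$A_z^{\otimes n}F=\sum_jz^jF_j$, where $F_j$ has degree at most $j$ and
is linear in $F$. At $z=1$, this is the conditional expectation to be
approximated. Let $\phi$ map the open unit disc conformally onto
$\Omega$, with $\phi(0)=0$, and let $\phi(w_0)=1$. Write
$\sum_j\phi(w)^jF_j=\sum_lw^lG_l$. Since $\phi(0)=0$, each $G_l$ is a
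fixed linear combination of $F_0,\ldots,F_l$. Cauchy's formula gives
$\|G_l\|_m\le\|F\|_m$. Thus,
$\Lambda F={\rm Re}\sum_{l\le T}w_0^lG_l$ has error at most
$|w_0|^{T+1}\|F\|_m/(1-|w_0|)$.
\endofproof

The second lemma is a hypercontractive inequality of a standard kind
\cite{AG}. We include a proof for the range of parameters that we need.

\begin{lemma} \label{hyper}
Let $0<\sigma_1\le\sigma_2<1$ and $0<\alpha<1$. There is a $\theta_0<1$
such that the following holds for all $n$, all $\theta\in[\theta_0,1]$,
and all $\sigma\in[\sigma_1,\sigma_2]$. If $\bv\sim\mu_\theta$ and $\bx$
is a $\sigma$-thinning of $\bv$, then every set $X$ satisfies
\[
\E\big[\Pr(\bx\in X\mid\bv)^2\big]\le\Pr(\bx\in X)^{2-\alpha}.
\]
\end{lemma}

\beginofproof
Let $s=2/(2-\alpha)$. It suffices to show that
$\|\E[f(\bx)\mid\bv]\|_2\le\|f\|_s$ for all $f\ge0$. Since $s\le2$,
Minkowski's integral inequality extends this from one coordinate to $n$
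coordinates. So let $n=1$, $\theta\ge1/2$, $\E f=1$, and
$\Delta=f(1)-f(0)$. Then
\[
\|\E[f\mid v]\|_2^2=1+\theta(1-\theta)\sigma^2\Delta^2
\le1+(1-\theta)\Delta^2 .
\]
As $\Pr(x=1)\in[\sigma_1/2,\sigma_2]$, the values of $f$ lie in a fixed
bounded interval, on which $a\mapsto a^s$ is strongly convex. Hence,
$\|f\|_s^2\ge\E f^s\ge1+c_3\Delta^2$, where $c_3>0$ depends only on
$\sigma_1,\sigma_2,\alpha$. Take $\theta_0=\max\{1/2,1-c_3\}$.
\endofproof

The third lemma supplies the gain on which the induction rests. The
bound $\Delta$ is trivial, and what matters is the exponent greater than
one. The lemma is related to the removal lemma of Friedgut and Regev
\cite{FR}, and its proof uses strong data processing \cite{AG}.

\begin{lemma} \label{gain}
Let $0<p<q<1$, let $\bu\sim\mu_q$, and let $\bx$ be a $(p/q)$-thinning
of $\bu$. Let $X,U\subseteq\{0,1\}^n$ and $0<\Delta\le1$. Suppose that
$\Pr(\bu\in U\mid\bx)\le\Delta$ whenever $\bx\in X$, and that
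$\Pr(\bx\in X\mid\bu)\le\Delta$ whenever $\bu\in U$. Then
\[
\Pr(\bx\in X,\ \bu\in U)\le\Delta^{1+\beta},\qquad
\beta=\frac{p(q-p)}{8q^2}.
\]
\end{lemma}

\beginofproof
We first show that, for $0<\alpha<1$, any random binary vector $\xi$ and
its $(1/2)$-thinning $\zeta$ satisfy
\begin{equation} \label{sdpi}
\KL(\zeta\,\|\,\mu_{\alpha/2})\le
\Big(\frac12-\frac{\alpha(1-\alpha)}8\Big)\KL(\xi\,\|\,\mu_\alpha),
\end{equation}
where $\KL$ is relative entropy in natural units. For one bit of bias
$b$, put $G(b)=\frac12\KL(b\|\alpha)-\KL(\frac b2\|\frac\alpha2)$. Then
$G(\alpha)=G'(\alpha)=0$ and $G''(b)=1/(2(1-b)(2-b))\ge1/4$. Therefore,
\[
G(b)\ge(b-\alpha)^2/8\ge\alpha(1-\alpha)\KL(b\|\alpha)/8 .
\]
For a vector, expand the left side of (\ref{sdpi}) by the chain rule,
and apply the one-bit case to $\xi_i$ given
$\zeta_1,\ldots,\zeta_{i-1}$. By convexity, conditioning on
$\xi_1,\ldots,\xi_{i-1}$ instead can only increase the average relative
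entropy of $\xi_i$. Summing over $i$ gives (\ref{sdpi}).

Now form $\bz$ from $\bx$ by adding each one of $\bu-\bx$ independently
with probability $1/2$. Let $P$ be the law of $(\bx,\bz,\bu)$. Let $Q$
be $P$ conditioned on the event $\{\bx\in X,\bu\in U\}$, whose
probability $\pi$ we may assume to be positive. Under $P$, each $z_i$
determines either $x_i$ or $u_i$, so $\bx$ and $\bu$ are independent
given $\bz$. This remains true under $Q$, because the event is a
product. Also, $\bz$ has the same law given $(\bx,\bu)$ under $P$ and
$Q$.

Write $\KL(\cdot\mid\cdot)$ for the conditional relative entropy of $Q$
with respect to $P$. The chain rule and these observations give
\begin{align*}
\ln(1/\pi)&=\KL(\bz)+\KL(\bx\mid\bz)+\KL(\bu\mid\bz),\\
\KL(\bx\mid\bu)&=\KL(\bz\mid\bu)+\KL(\bx\mid\bz),\\
\KL(\bu\mid\bx)&=\KL(\bz\mid\bx)+\KL(\bu\mid\bz).
\end{align*}
Under $P$ and given $\bu$, the vector $\bu-\bx$ has independent bits of
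bias $\alpha=(q-p)/q$ on the support of $\bu$. Under both laws,
$\bu-\bz$ is its $(1/2)$-thinning. By (\ref{sdpi}),
$\KL(\bz\mid\bu)\le(\frac12-\beta)\KL(\bx\mid\bu)$. In the same way,
given $\bx$, the vector $\bz-\bx$ is a $(1/2)$-thinning of $\bu-\bx$, so
$\KL(\bz\mid\bx)\le\frac12\KL(\bu\mid\bx)$. Finally,
$\KL(\bx\mid\bu)=-\E_Q\ln P(\bx\in X\mid\bu)\ge\ln(1/\Delta)$, and
likewise $\KL(\bu\mid\bx)\ge\ln(1/\Delta)$. We conclude that
$\ln(1/\pi)\ge(1+\beta)\ln(1/\Delta)$.
\endofproof

Next, we set up the induction. Fix $0<p<q<1$, put $q_1=(p+q)/2$, and
define
\[
\ell=\Big\lceil\frac{16q^2}{p(q-p)}\Big\rceil,\qquad
L=64\ell+6,\qquad m=2L+2 .
\]
Take $\theta_0$ from Lemma~\ref{hyper} with $\alpha=1/(4\ell)$,
$\sigma_1=p/q$, and $\sigma_2=p/q_1$. Fix $\theta<1$ with
$\theta\ge\max\{\theta_0,q_1/q\}$, and put $\lambda=\theta^{1/L}$ and
$\sigma=p/(\theta q)$. All these numbers depend only on $p$ and $q$.

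Let $\by\sim\mu_q$ and $\bW_1,\ldots,\bW_L\sim\mu_\lambda$ be
independent. Put
\[
\bu_j=\by\bW_j,\qquad \bV=\bW_1\cdots\bW_L,\qquad
\bv=\by\bV=\bu_1\cdots\bu_L,
\]
and let $\bx$ be a $\sigma$-thinning of $\bv$. Then $\bV\sim\mu_\theta$
and $\bx\sim\mu_p$. Further, let $\bV_j$ be a $\lambda^{L-1}$-thinning
of $\bW_j$, made with fresh randomness for each $j$. Then
$\by,\bV_1,\ldots,\bV_L$ are independent, and $\bV_j\sim\mu_\theta$.
Expectations and norms refer to this experiment, except that $\E_\nu$
means that $\by$ is drawn from $\nu$.

For $X\subseteq\{0,1\}^n$, define
\[
a_X(\bu_j)=\Pr(\bx\in X\mid\bu_j),\qquad b_X(\bv)=\Pr(\bx\in X\mid\bv).
\]
The function $a_X$ is the same for all $j$. Given $\by$ and $\bW_j$,
both $\bv$ and $\by\bV_j$ are $\lambda^{L-1}$-thinnings of $\bu_j$, and
$\lambda^{L-1}\ge\theta_0$. Hence,
\begin{align}
\E[b_X(\by\bV_j)\mid\by,\bW_j]&=a_X(\bu_j), \label{ab1}\\
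\E[b_X(\bv)^2\mid\by,\bW_j]&\le a_X(\bu_j)^{2-1/(4\ell)}, \label{ab2}
\end{align}
where (\ref{ab2}) is Lemma~\ref{hyper} applied on the support of
$\bu_j$.

We use Lemma~\ref{approx} for the following two pairs.

(i) $\xi$ is a coordinate of $\bx$, and $\zeta$ is the same coordinate
of $(\by,\bV)$. Here $\zeta_0=(1,1)$.

(ii) $\xi$ is a coordinate of $(\bu_1,\ldots,\bu_L)$, and $\zeta$ is the
same coordinate of $(\by,\bV_1,\ldots,\bV_L)$. Here
$\zeta_0=(1,0,\ldots,0)$.

For a degree $T$, let $\Lambda$ and $\Lambda'$ be the two linear maps,
and let $\rho=K_0e^{-c_0T}$ be an error bound valid for both. Define
$\eta$, $\kappa$, and $\tau$ by
\begin{equation} \label{par}
\kappa=\eta^{16\ell},\qquad \tau=\kappa^2\eta^2,\qquad
\rho=\kappa^L\tau\eta .
\end{equation}
Thus, $\eta$ is a fixed positive power of $\rho$, and
$\tau\eta=\eta^{L/2}$. We assume that $T$ is so large that
$\eta\le1/(L+3+2^{L+2})$, and that $\nu$ is $(mT,q)$-independent.

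Let $B_X(\by,\bV)=\Lambda1_X$. This function has degree at most $T$ in
$\by$, and $\|B_X-b_X(\bv)\|_m\le\rho$. For sets $X$ and $Y$, define
\[
N_X(\by)=\big(\E_\bV B_X(\by,\bV)^2\big)^{1/2},\qquad
\Gamma(X,Y)=\max_{X'\subseteq X}\E_\nu\big[1_Y(\by)N_{X'}(\by)^2\big].
\]
Clearly, $\Gamma$ does not increase when $X$ or $Y$ is replaced by a
subset. As $\Lambda$ is linear, $N_{X_1\cup X_2}\le N_{X_1}+N_{X_2}$ for
disjoint sets. It follows that, for arbitrary sets,
\begin{equation} \label{sub}
\begin{split}
\Gamma(X_1\cup X_2,Y)&\le2\Gamma(X_1,Y)+2\Gamma(X_2,Y),\\
\Gamma(X,Y_1\cup Y_2)&\le\Gamma(X,Y_1)+\Gamma(X,Y_2).
\end{split}
\end{equation}

\begin{lemma} \label{clean}
If $\Gamma(X,Y)\le4\tau$, then there are $X^\ast\subseteq X$ and
$Y^\ast\subseteq Y$ such that $\mu_p(X\setminus X^\ast)\le\eta$,
$\nu(Y\setminus Y^\ast)\le\eta$, and $\Gamma(X^\ast,Y^\ast)\le\tau$.
\end{lemma}

\beginofproof
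Let $U=\{\bu:a_X(\bu)<\kappa\}$, and put
\begin{align*}
X^\ast&=\{\bx\in X:\Pr(\bu_1\in U\mid\bx)\le\kappa/\eta\},\\
Y^\ast&=\{\by\in Y:N_X(\by)^2\le4\kappa^2\eta\}.
\end{align*}
We have $\Pr(\bx\in X,\bu_1\in U)\le\kappa$ and
$\E_\nu[1_YN_X^2]\le4\kappa^2\eta^2$. Markov's inequality gives the two
bounds on the discarded sets. The bias of $\bu_1$ lies in $[q_1,q]$, so
Lemma~\ref{gain} applies to $X^\ast$ and $U$ with $\Delta=\kappa/\eta$
and $\beta\ge1/\ell$. It yields
\begin{equation} \label{light}
\Pr(\bx\in X^\ast,\ \bu_1\in U)\le(\kappa/\eta)^{1+1/\ell}
\le\kappa\eta^{14}.
\end{equation}

Fix $X'\subseteq X^\ast$. We must show that
$\E_\nu[1_{Y^\ast}N_{X'}^2]\le\tau$. Let $\chi$ be the indicator of the
event that none of $\bu_1,\ldots,\bu_L$ lies in $U$, and put
\[
F_0(\by)=\E[(1-\chi)\,b_{X'}(\bv)^2\mid\by],\qquad
F_1(\by)=\E[\chi\,b_{X'}(\bv)^2\mid\by].
\]
By H\"older's inequality, $\|B_{X'}^2-b_{X'}(\bv)^2\|_2\le3\rho$.
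Averaging over $\bV$ gives
\begin{equation} \label{e1}
\|N_{X'}^2-F_0-F_1\|_2\le3\rho\le3\tau\eta .
\end{equation}

First, we bound $F_0$. By the union bound and (\ref{ab2}),
\[
0\le F_0(\by)\le
L\,\E\big[1_U(\bu_1)\,a_{X'}(\bu_1)^{2-1/(4\ell)}\mid\by\big].
\]
On $U$ we have $a_{X'}\le a_X<\kappa$, and $\E[1_U(\bu_1)a_{X'}(\bu_1)]$
is at most the probability in (\ref{light}). Jensen's inequality
therefore gives
\begin{equation} \label{e2}
\|F_0\|_2^2\le L^2\kappa^{3-1/(2\ell)}\cdot\kappa\eta^{14}
=L^2\kappa^4\eta^6=(L\tau\eta)^2 .
\end{equation}

Next, we approximate $F_1$ by a polynomial which is very small on
$Y^\ast$. Put
\[
w=\kappa^L\,b_{X'}(\bv)^2\Big/\prod_{j=1}^La_X(\bu_j)
\]
if $\chi=1$, and $w=0$ otherwise. This is a function of
$\bu_1,\ldots,\bu_L$ with values in $[0,1]$. Let
$\bar w=\E[w\mid\by,\bV_1,\ldots,\bV_L]$. The vectors $\bV_j$ are
independent given $\by,\bW_1,\ldots,\bW_L$, so (\ref{ab1}) implies
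\[
F_1(\by)=\kappa^{-L}\,\E\Big[w\prod_{j=1}^Lb_X(\by\bV_j)\ \Big|\ \by\Big]
=\kappa^{-L}\,\E_{\bV_1,\ldots,\bV_L}
\Big[\bar w\prod_{j=1}^Lb_X(\by\bV_j)\Big].
\]
Replace each of the $L+1$ factors by its approximation, to obtain
\[
P(\by)=\kappa^{-L}\,\E_{\bV_1,\ldots,\bV_L}
\Big[(\Lambda'w)\prod_{j=1}^LB_X(\by,\bV_j)\Big].
\]
This polynomial has degree at most $(L+1)T$. Each original factor lies
in $[0,1]$ and is changed by at most $\rho$ in the $m$-norm, where
$m=2(L+1)$. By H\"older's inequality and (\ref{par}),
\begin{equation} \label{e3}
\|P-F_1\|_2\le\kappa^{-L}\big((1+\rho)^{L+1}-1\big)\le2^{L+1}\tau\eta .
\end{equation}
Let $Z(\by)=\E_{\bV_1,\ldots,\bV_L}(\Lambda'w)^2$. For $\by\in Y^\ast$,
the Cauchy-Schwarz inequality and the independence of the $\bV_j$ give
\[
|P(\by)|\le\kappa^{-L}N_X(\by)^L\sqrt{Z(\by)}
\le(4\eta)^{L/2}\sqrt{Z(\by)}=2^L\tau\eta\sqrt{Z(\by)} .
\]
Since $Z$ has degree at most $2T$, we have
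$\E_\nu Z=\E Z\le(1+\rho)^2\le4$. Hence,
\begin{equation} \label{e4}
\E_\nu\big[1_{Y^\ast}|P|\big]\le2^{L+1}\tau\eta .
\end{equation}

Finally, $(N_{X'}^2-P)^2$ is a polynomial of degree at most $mT$, so it
has the same mean under $\nu$ and $\mu_q$. From
(\ref{e1})--(\ref{e3}),
\[
\E_\nu|N_{X'}^2-P|\le\|N_{X'}^2-P\|_2\le(3+L+2^{L+1})\tau\eta .
\]
Adding (\ref{e4}) gives
$\E_\nu[1_{Y^\ast}N_{X'}^2]\le(L+3+2^{L+2})\tau\eta\le\tau$.
\endofproof

\begin{theorem} \label{main}
For any $0<p<q<1$, there are constants $K,c>0$, depending only on $p$
and $q$, with the following property. For all $n$ and $t$, every
$(t,p)$-independent distribution $\nu'$, every $(t,q)$-independent
distribution $\nu$, and every monotone circuit $g$ of size at most $M$
satisfy
\begin{equation} \label{eqmain}
\nu'(g=1)\le\nu(g=1)+KMe^{-ct}.
\end{equation}
\end{theorem}

\beginofproof
First, let $\nu'=\mu_p$. Take $T=\lfloor t/m\rfloor$. We may assume that
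$T$ is as large as required after (\ref{par}), since bounded values of
$t$ are covered by increasing $K$.

Order the gates so that each comes after those feeding it. We construct
sets $A_j$ and $A'_j$ with $\mu_p(A_j)\ge1-j\eta$ and
$\nu(A'_j)\ge1-j\eta$, such that
\begin{equation} \label{inv}
\Gamma\big(f^{-1}(1)\cap A_j,\ f^{-1}(0)\cap A'_j\big)\le\tau
\end{equation}
whenever $f$ is a constant, an input, or one of the first $j$ gates.

Start with $A_0=A'_0=\{0,1\}^n$. For a constant, one of the two sets in
(\ref{inv}) is empty, and $\Gamma=0$. For the $i$th input, let
$X'\subseteq\{\bx:x_i=1\}$. Then $b_{X'}(\bv)=0$ whenever $y_i=0$. As
$(1-y_i)N_{X'}^2$ has degree at most $2T+1$,
\[
\E_\nu[(1-y_i)N_{X'}^2]=\E[(1-y_i)B_{X'}^2]\le\rho^2\le\tau .
\]
Now let $f$ be the $j$th gate, and put $X=f^{-1}(1)\cap A_{j-1}$ and
$Y=f^{-1}(0)\cap A'_{j-1}$. Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be the
corresponding pairs for its two inputs. Then $(X,Y)$ equals
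$(X_1\cup X_2,Y_1\cap Y_2)$ for an OR gate, and
$(X_1\cap X_2,Y_1\cup Y_2)$ for an AND gate. In both cases,
$\Gamma(X,Y)\le4\tau$ by (\ref{sub}). Apply Lemma~\ref{clean}, and delete
$X\setminus X^\ast$ from $A_{j-1}$ and $Y\setminus Y^\ast$ from
$A'_{j-1}$. This establishes (\ref{inv}) for $f$ and preserves it for
everything earlier.

At the output, we obtain sets $X$ and $Y$ with $\Gamma(X,Y)\le\tau$,
$\mu_p(X)\ge\mu_p(g=1)-M\eta$, and $\nu(Y)\ge\nu(g=0)-M\eta$. By the
triangle inequality,
\[
\sqrt{\nu(Y)}\le\big(\E_\nu[1_YN_X^2]\big)^{1/2}
+\big(\E_\nu\E_\bV(1-B_X)^2\big)^{1/2}.
\]
In the last term, we may replace $\nu$ by $\mu_q$. Since
$\E(1-b_X(\bv))^2\le1-\mu_p(X)$, we get
\[
\sqrt{\nu(Y)}\le\sqrt\tau+\rho+\sqrt{1-\mu_p(X)}
\le2\eta+\sqrt{1-\mu_p(X)} .
\]
Hence, $\mu_p(X)+\nu(Y)\le1+8\eta$, and so
$\mu_p(g=1)\le\nu(g=1)+(2M+8)\eta$. This proves (\ref{eqmain}) for
$\nu'=\mu_p$, because $\eta$ decreases exponentially in $t$.

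For general $\nu'$, apply the case just proved twice. With the biases
$q_1<q$, it bounds $\mu_{q_1}(g=1)-\nu(g=1)$. With the biases
$1-q_1<1-p$, the dual circuit, and the law of $\one-\bx$ for
$\bx\sim\nu'$, it bounds $\nu'(g=1)-\mu_{q_1}(g=1)$. Adding the two
bounds completes the proof.
\endofproof

\beginofnote
The theorem fails for $p=q=1/2$. For odd $n$, the uniform distribution
on the even weight code is $(n-1,1/2)$-independent, but it changes the
acceptance probability of the majority function by $\Theta(n^{-1/2})$.
Also, the exponent cannot grow faster than linearly in $t$. Indeed,
every monotone function has a circuit of size $2^{O(n)}$, whereas a
random code of rate $p/2$, with $p<1/2$, typically has
$d^\perp=\Omega(n)$ and $\mu_p(f_\C=1)\to1$. Compare (\ref{basic})
below.

\section{Dead-End Set Results} \label{sec ds}

Suppose that $d^\perp>t$, and let $\bc$ be a uniformly random codeword.
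Then $\one-\bc$ is $(t,1/2)$-independent, and a sound circuit $g$ rejects
it unless $\bc={\bf 0}$. For fixed $0<p<1/2$, Theorem~\ref{main}
therefore gives
\begin{equation} \label{basic}
\mu_p(g=1)\le2^{-k}+KMe^{-ct}.
\end{equation}
This is useful for codes of low rate. To reach all rates, we pass to a
code of low rate by shortening and puncturing. The next lemma does this,
using the sharp threshold behavior of codes of large distance \cite{TZ}.

We identify each position with the corresponding column of a $k\times n$
generator matrix of $\C$. Then $f_\C(\bx)=1$ if and only if the received
positions have rank $k$. A set of positions is linearly dependent if and
only if it contains the support of a non-zero dual codeword.

\begin{lemma} \label{minor}
Let $0<\delta<1$, let $\gamma>0$ be sufficiently small in terms of
$\delta$, and let $n$ be sufficiently large in terms of both. If
$\C^\perp$ is $\delta$-good, then there are disjoint sets of positions
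${\cal A}$ and ${\cal F}_0$ such that $|{\cal F}_0|\ge\delta^2n/8$ and,
modulo the span of $\cal A$, the set ${\cal F}_0$ has rank at most
$3\gamma n$ and any $t=\lfloor\gamma^3n\rfloor$ of its elements are
linearly independent.
\end{lemma}

\beginofproof
Give the positions independent labels, uniform on $[0,1]$, and let
${\cal A}_s$ consist of those with label at most $s$. Choose $s$ so that
${\cal A}_s$ is dependent with probability $1/2$. Sets of size less than
$\delta n$ are independent, and sets of size greater than $(1-\delta)n$
are dependent. Hence, $\delta/2\le s\le1-\delta/2$ for large $n$.

The number $Z=|{\cal A}_s|-{\rm rank}\,{\cal A}_s$ changes by at most
one when one label changes. By the bounded differences inequality
\cite{McD}, each of the events $Z\ge\E Z+a$ and $Z\le\E Z-a$ has
probability at most $e^{-2a^2/n}$. As $\Pr(Z=0)=1/2$, we obtain
$\E Z\le\sqrt n$, and then
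$\Pr(Z\ge\gamma\delta n)\le e^{-\gamma^2\delta^2n}$ for large $n$. Given
${\cal A}_s$, each of the $2^Z-1$ non-zero dual codewords supported in it
is supported in ${\cal A}_{s-\gamma}$ with probability at most
$(1-\gamma)^{\delta n}$. Thus, for small $\gamma$,
\[
\Pr({\cal A}_{s-\gamma}\mbox{ is dependent})\le
e^{-\gamma^2\delta^2n}+(2/e)^{\gamma\delta n}\le2e^{-\gamma^2\delta^2n}.
\]
Put ${\cal A}={\cal A}_{s-2\gamma}$. Call $\cal A$ bad if its union with
some set of at most $t$ further positions is dependent. Given a bad
$\cal A$, these positions all lie in ${\cal A}_{s-\gamma}$ with
probability at least $\gamma^t$. So $\cal A$ is bad with probability at
most $2\gamma^{-t}e^{-\gamma^2\delta^2n}$, which tends to zero if
$\gamma\ln(1/\gamma)<\delta^2$.

Let ${\cal F}_0$ consist of the positions outside ${\cal A}_s$ that lie
in its span. Let $\pi_j$ be the probability that position $j$ lies in
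the span of ${\cal A}_s\setminus\{j\}$. This event is independent of the
label of $j$. If ${\cal A}_s$ is dependent, the event holds for at least
$\delta n$ elements of ${\cal A}_s$, so $s\sum_j\pi_j\ge\delta n/2$.
Hence, $\E|{\cal F}_0|=(1-s)\sum_j\pi_j\ge\delta^2n/4$, and
$|{\cal F}_0|\ge\delta^2n/8$ with probability at least $\delta^2/8$.

With probability tending to one, $\cal A$ is not bad and
$|{\cal A}_s\setminus{\cal A}|\le3\gamma n$. Any outcome with all three
properties proves the lemma.
\endofproof

\begin{theorem} \label{block}
For every $0<\delta<1$, there is a $c'>0$ such that the following holds
for all sufficiently large $n$. If $\C$ is a binary linear code of
length $n$ whose dual is $\delta$-good, then every monotone circuit
computing $f_\C$ has size at least $2^{c'n}$.
\end{theorem}

\beginofproof
Take $K$ and $c$ from Theorem~\ref{main} with $p=1/4$ and $q=1/2$. We
may assume that $c\le\ln2$. Choose $\gamma$ so small that
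Lemma~\ref{minor} applies and that
$b=\lfloor\delta^2/(24\gamma)\rfloor$ satisfies $b\ge3$ and
$2(3/4)^b\le c\gamma^3/2$. Take $\cal A$, ${\cal F}_0$, and $t$ from the
lemma, and work modulo the span of $\cal A$.

We have $|{\cal F}_0|\ge b\cdot{\rm rank}\,{\cal F}_0$. Let $\cal F$ be a
minimal non-empty subset of ${\cal F}_0$ with this property, and let
$k'$ be its rank. Since $\cal F$ is dependent, $k'\ge t$. The vectors in
$\cal F$ are the columns of a generator matrix of a code $\C'$ with
dimension $k'$ and dual distance greater than $t$.

We estimate the probability that a random subset spans $\cal F$ by a
known sampling argument for matroids; see \cite{Kar}. By minimality, a
subspace of codimension $j\ge1$ in the span of $\cal F$ contains at most
$b(k'-j)$ elements of $\cal F$, and thus misses at least $bj$. Let the
elements arrive at independent exponential times of rate one. The time
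until they span is stochastically at most a sum of independent
exponential variables of rates $b,2b,\ldots,k'b$. This sum is
distributed as the maximum of $k'$ independent exponential variables of
rate $b$. By time $\ln(4/3)$, each element has arrived with probability
$1/4$. Hence,
\[
\mu_{1/4}(f_{\C'}=1)\ge\big(1-(3/4)^b\big)^{k'}\ge e^{-2n(3/4)^b}
\ge e^{-c\gamma^3n/2}.
\]

Let ${\cal A}'$ be a set of positions forming a basis of the whole column
space modulo the span of ${\cal A}\cup{\cal F}$. In a circuit of size at
most $M$ for $f_\C$, set the inputs in ${\cal A}\cup{\cal A}'$ to one,
and the remaining inputs outside $\cal F$ to zero. The resulting circuit
computes $f_{\C'}$. By (\ref{basic}),
\[
e^{-c\gamma^3n/2}\le2^{-t}+KMe^{-ct}\le(K+1)Me^{-ct},
\]
and so $M\ge e^{c\gamma^3n/3}$ for large $n$.
\endofproof

\beginofnote
Theorem~\ref{block} applies to the duals of Justesen codes \cite{Jus}.
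For these, $f_\C$ is computable in polynomial time, and its minimal
accepted sets are the bases of an explicit binary matroid. The bound
$2^{n^{1/3-o(1)}}$ of \cite{CFMSY} for such a function thus becomes
$2^{\Omega(n)}$, which is optimal up to the constant in the exponent.

Theorem~\ref{block} concerns exact optimality, i.e., the circuit version
of $D(x)=I(x)$. We now ask how close to optimal a smaller circuit can
be. Let $H$ be the binary entropy function, and let
$\delta_R\in(0,1/2)$ be the Gilbert-Varshamov relative distance, given
by $H(\delta_R)=1-R$. Optimal decoding of a random code of rate $R$
succeeds at all erasure probabilities below $1-R$, which is more than
$2\delta_R$. The next theorem shows that no sound circuit of
subexponential size has a better threshold than the counting circuit of
Example~\ref{Ex1}.

\begin{theorem} \label{gv}
Fix $0<R<1$ and an erasure probability $0<\epsilon<1$. Let $\C$ be the
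null space of a uniformly random binary matrix with
$r=\lfloor(1-R)n\rfloor$ rows and $n$ columns. There is a $c'>0$ such
that, with probability tending to one, $\C$ has the following
properties.

(i) If $\epsilon<\delta_R$, then some sound monotone circuit of size
$O(n^2)$ accepts with probability $1-o(1)$.

(ii) If $\epsilon>\delta_R$, then every sound monotone circuit of size
at most $2^{c'n}$ accepts with probability at most $2^{-c'n}$.
\end{theorem}

\beginofproof
Part (i) follows from Example~\ref{Ex1}, since the union bound gives
$d\ge(\delta_R-o(1))n$ with probability tending to one.

For part (ii), choose $\delta_R<\alpha'<\alpha<\min\{\epsilon,1/2\}$. We
construct a $(t,\alpha)$-independent distribution which is concentrated
on the non-zero codewords. Let $\cal W$ be the set of words of weight at
least $\alpha'n$. Its complement has exponentially small probability
under $\mu_\alpha$, and $\mu_\alpha(\bc)\le2^{-H(\alpha')n}$ for
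$\bc\in{\cal W}$. Put $\omega(\bc)=2^r\mu_\alpha(\bc)$ for
$\bc\in\C\cap{\cal W}$, and $\omega(\bc)=0$ otherwise.

For $J\subseteq\{1,\ldots,n\}$, let
\[
\phi_J(\bc)=\prod_{j\in J}\frac{c_j-\alpha}{\sqrt{\alpha(1-\alpha)}},
\qquad
e_J=\sum_\bc\big(\omega(\bc)-\mu_\alpha(\bc)\big)\phi_J(\bc).
\]
The functions $\phi_J$ are orthonormal under $\mu_\alpha$, and
$|\phi_J|\le a^{|J|}$ with $a=\sqrt{(1-\alpha)/\alpha}$. The events
$\bc\in\C$, for $\bc\ne{\bf 0}$, are pairwise independent and have
probability $2^{-r}$. Hence, over the choice of $\C$,
\[
|\E e_J|\le a^{|J|}\big(1-\mu_\alpha({\cal W})\big),\qquad
{\rm Var}\,e_J\le a^{2|J|}\,2^{r-H(\alpha')n}.
\]
Since $H(\alpha')>1-R$, there is a $\beta>0$ such that
$\E|e_J|\le a^{|J|}2^{-3\beta n}$ for all $J$ and large $n$. Put
$t=\lfloor\gamma n\rfloor$ and $\Delta=\sum_{|J|\le t}a^{|J|}|e_J|$. For
a sufficiently small constant $\gamma>0$, we have
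$\E\Delta\le2^{-2\beta n}$. So $\Delta\le2^{-\beta n}$ with probability
tending to one.

For such a code, we correct the low-order moments, as in \cite{AGM}, by
putting
\[
\nu(\bc)=\frac1{1+\Delta}\Big(\omega(\bc)+\mu_\alpha(\bc)
\Big(\Delta-\sum_{|J|\le t}e_J\phi_J(\bc)\Big)\Big).
\]
The term added to $\omega$ is nonnegative and has total mass
$\Delta-e_\emptyset\le2\Delta$. By orthonormality,
$\sum_\bc\nu(\bc)\phi_J(\bc)=\sum_\bc\mu_\alpha(\bc)\phi_J(\bc)$ for all
$|J|\le t$. Thus, $\nu$ is a $(t,\alpha)$-independent probability
distribution, under which $\bc$ is a non-zero codeword with probability
at least $1-2\Delta$. A sound circuit $g$ accepts $\one-\bc$ with
probability at most $2\Delta$. Theorem~\ref{main}, with $p=1-\epsilon$
and $q=1-\alpha$, gives
\[
\mu_{1-\epsilon}(g=1)\le2^{1-\beta n}+KMe^{-c\lfloor\gamma n\rfloor}.
\]
This proves (ii) for a sufficiently small $c'$.
\endofproof

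\section{Stopping Set Results} \label{sec ss}

Theorem~\ref{block} does not cover low-density parity-check codes, since
their duals have small distance. For the stronger requirement
$S(x)=S^\star(x)$, the lower bound extends to every asymptotically good
code. The reason is that retrieving a bit is equally hard for a code and
for its dual, by the following well-known fact.

\begin{lemma} \label{dual}
For every binary linear code $\C$ and every position $i$, we have
$f_{\C,i}(\bx)=1-f_{\C^\perp,i}(\one-\bx)$.
\end{lemma}

\beginofproof
We have $f_{\C,i}(\bx)=1$ if and only if column $i$ of a generator
matrix lies in the span of the columns $j\ne i$ with $x_j=1$. This means
that some dual codeword has a one in position $i$ and has its support in
$\{j:x_j=1\}\cup\{i\}$, i.e., that $f_{\C^\perp,i}(\one-\bx)=0$.
\endofproof

\begin{theorem} \label{bit}
For every $0<\delta<1$, there is a $c'>0$ such that the following holds
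for all sufficiently large $n$. If $\C$ is a binary linear code of
length $n$, and $\C$ or $\C^\perp$ is $\delta$-good, then there is a
position $i$ for which every monotone circuit computing $f_{\C,i}$ has
size at least $2^{c'n}$.
\end{theorem}

\beginofproof
Suppose that every $f_{\C,i}$ has a monotone circuit of size at most
$M$. By Lemma~\ref{dual}, so does every $f_{\C^\perp,i}$. For any code,
\[
f_\C(\bx)=\bigwedge_{i=1}^n\big(x_i\vee f_{\C,i}(\bx)\big).
\]
Hence, both $f_\C$ and $f_{\C^\perp}$ have monotone circuits of size at
most $n(M+2)$. One of the two codes has a $\delta$-good dual, and the
result follows from Theorem~\ref{block}.
\endofproof

By (\ref{round}), no representation of such a code with subexponentially
many checks and state symbols allows an iterative decoder to retrieve,
for every erasure set, all the bits that an exhaustive decoder
retrieves.

\section{Conclusion} \label{Conc}

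We have shown that independence of order $\log M$ determines the behavior
of a monotone circuit of size $M$, up to any fixed shift in the bias of
its inputs. For binary linear codes, this fixes the order of the
monotone complexity of optimal erasure decoding. It is $2^{\Theta(n)}$
for retrieving individual bits when the code or its dual is
asymptotically good, and for retrieving the codeword when the dual is
asymptotically good. For a random code, sound monotone circuits of
subexponential size reach the Gilbert-Varshamov distance and go no
further.

These bounds concern monotone computation only, and Gaussian elimination
solves the same problems in polynomial time. Our constants are very
small, so the results say nothing at practical code lengths. The true
dependence of $c$ on $q-p$ in Theorem~\ref{main} remains open.

\end{document}
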